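# Efficient Uniform Prices for Bayesian Demand Response on Congested Networks: Existence Conditions and the Cost in Price Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a utility company pay all consumers in a congested network the same unit price, and nothing else, and still obtain the socially optimal allocation when they may lie about their costs? We study this question for risk-neutral consumers who have independent private costs and do not observe the network state. The answer is yes if, in a set of states of positive probability, the optimum gives every consumer a positive minimum. A bounded uniform price then makes truthful reporting a Bayes–Nash equilibrium, with voluntary participation and no efficiency loss. No convexity is needed, so exact AC power flow and start-up costs are allowed. We then determine the cost in price volatility. With $N$ consumers on a fixed set of buses, smooth strongly convex costs, convex network constraints and persistent congestion, the least deadweight loss at price variance $v$ has order $N/(1+v)$, up to an additive constant. For linear-quadratic costs with a private linear term, interior allocations and nondegenerate nodal prices, we find the exact asymptotic trade-off. The least variance that permits exact efficiency is then linear in $N$, with an explicit constant, if the mean nodal prices differ, and is bounded otherwise.

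## Nomenclature

| Symbol | Meaning |
|---|---|
| $N,\ B,\ K$ | numbers of consumers, buses, and consumers per bus |
| $\theta_n,\ \omega$ | private type of consumer $n$, network state |
| $x_n,\ \bar x_n,\ \hat x_n$ | allocated, socially optimal, and maximum flexibility |
| $\lambda,\ p_b$ | uniform price, nodal price at bus $b$ |
| $\mathrm{DWL}$ | expected deadweight loss |
| $L_N(v)$ | least DWL at price variance at most $v$ |
| $V_N$ | least price variance that supports the social optimum |

## I. Introduction

A utility company that buys balancing services must respect the limits of the distribution network, and it often wishes to pay all consumers alike. Chen, Shomalzadeh, Scherpen and Monshizadeh [1] combine these requirements. Consumers submit supply functions, the Distribution System Operator (DSO) corrects insecure bids, and everybody receives one price. They bound the efficiency loss at the variational equilibrium, which their algorithm finds when consumers use their true costs. They also observe that a false cost can be profitable, and suggest that ignorance of rivals' costs weakens this temptation. Welfare maximization and discontinuous costs are left open.

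There are two reasons to doubt that a uniform price can be efficient. First, optimal marginal costs differ across a congested network [2]. Existing efficiency results therefore use nodal prices or redispatch payments [3], [4]. Second, bidders in the usual uniform-price auction withhold quantity even without congestion [5]. For a single resource under complete information, scalar bids limit this loss [6] and can make it arbitrarily small [7]. Groves payments [8] remove both problems, but they pay different consumers different unit prices.

In a Bayesian game only expected payments matter, which leaves freedom in how they are made [9]. The closest earlier result is that of Bergin and Zhou [10]. They use this freedom to show that a supplier with declining marginal cost can often attain its optimum while charging all buyers a common price. Deb and Pai [11] use it to reproduce discriminatory auctions with symmetric rules. Neither work concerns network congestion or the volatility that a common price requires.

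The main contributions are as follows.

- *Exact efficiency with one price:* Under a positivity condition on the optimal allocation, a bounded uniform price makes the social optimum truthful and individually rational, for arbitrary bounded costs and arbitrary network constraints (Theorem 1). The condition cannot simply be dropped.
- *A trade-off law:* In large, smooth, convex markets with persistent congestion, every equilibrium of every uniform-price procedure with price variance $v$ loses at least $cN/(1+v)-1$. This order is attained up to an additive constant. Under interiority and nondegeneracy conditions, variance of order $N$ is necessary and sufficient for exact efficiency (Theorem 2).
- *The exact frontier:* For linear-quadratic costs with a private linear term and interior allocations, we find the limiting constants when $v\to\infty$ and $v=O(N)$, including the threshold for exact efficiency (Theorem 3). Voluntary participation uses one further condition on the nodal prices.

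Several techniques have precedents. Our separation argument is of the kind used for distributions with given marginals [12], [13]. The bound on a consumer's influence on the price follows [14], [15]. Correlating quantities with the price resembles half-space delegation [16], and the use of a rare lottery comes from virtual implementation [17].

Section II gives the model and Section III proves the existence result. Section IV treats large markets, Section V works out an example, and Section VI concludes.

*Notation and preliminaries:* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $|\cdot|$ for the Euclidean norm. Let $\Pi f=f-Ef$ and $D(f)=E|\Pi f|$. The operator $E_n$ integrates out everything except $\theta_n$, so its value is defined for every $\theta_n$. The operators $E_\theta$ and $E_\omega$ integrate out one type and the state. Positive constants $M,c$ may change from line to line. From Section IV on, they do not depend on $N$ or $v$. We use Hoeffding's inequality and the Poincaré inequality $D(f)\le M\,E|\nabla f|$. The latter holds for Lipschitz $f$ on a compact convex set whose probability density is bounded above and away from zero.

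## II. System Model

### A. Market model

Consumer $n\in\{1,\dots,N\}$ provides flexibility $x_n\in[0,\hat x_n]$ at cost $C_n(x_n,\theta_n)$. Its type $\theta_n$ lies in an arbitrary measurable space. The function $C_n$ is measurable, bounded and nonnegative, with $C_n(0,\cdot)=0$. The state $\omega$ specifies the load adjustment requirement $x_{\rm tot}$, the scheduled loads and the network parameters.

**Assumption 1.** The variables $\theta_1,\dots,\theta_N,\omega$ are independent, with commonly known laws. Each consumer is risk neutral and observes only its own type. The utility company and the DSO observe $\omega$ and commit to the market rules.

Thus, as in [1], the requirement and the network are hidden from the consumers. Unlike [1], we allow consumers to report cost information to the operators.

### B. Physical network model

Let $\mathcal X(\omega)\subseteq\prod_n[0,\hat x_n]$ be the set of *secure* allocations. These satisfy $\sum_nx_n=x_{\rm tot}$, the power flow equations, and the line and voltage limits. The set need not be convex. We assume that a measurable social optimum

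$$\bar x(\theta,\omega)\in\arg\min_{x\in\mathcal X(\omega)}\sum_nC_n(x_n,\theta_n)$$

exists for all $(\theta,\omega)$. For an allocation rule $x$, put $W(x)=E\sum_nC_n(x_n,\theta_n)$ and $\mathrm{DWL}(x)=W(x)-W(\bar x)$.

## III. Game Formulation and Analysis

### A. Game formulation

A *mechanism* $(x,\lambda)$ maps the reported types, the state and possibly an independent random seed to a secure allocation and one real price. Consumer $n$ receives $\lambda x_n$ and no other payment. We require $\|\lambda\|<\infty$ and $E_n|\lambda|<\infty$. If the others report truthfully, a consumer of type $\theta$ who reports $\theta'$ expects

$$\pi_n(\theta,\theta')=E_n[\lambda x_n-C_n(x_n,\theta)]\big|_{\theta_n=\theta'}.$$

Put $U_n(\theta)=\pi_n(\theta,\theta)$. The mechanism is *truthful* if $U_n(\theta)\ge\pi_n(\theta,\theta')$ for all $n,\theta,\theta'$. It is *individually rational* (IR) if $U_n\ge0$ everywhere.

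Every Bayes–Nash equilibrium of a bidding procedure that ends with a secure allocation and a uniform price defines a truthful mechanism, because one type can imitate another. Our lower bounds therefore cover all such procedures, including iterative ones. Our constructions make truthful reporting an equilibrium, but do not exclude other equilibria.

Let $\tau_n=-E_n\sum_{j\ne n}C_j(\bar x_j,\theta_j)$, up to an additive constant, be the expected Groves payment [8]. Then $(\bar x,\lambda)$ is truthful if there are constants $\gamma_n$ with

$$E_n[\lambda\bar x_n]=\tau_n+\gamma_n\quad\text{for all }n. \tag{1}$$

Indeed, each consumer's payoff is then a constant minus the expected total cost, which a true report minimizes.

**Remark 1.** If $E_n\bar x_n>0$ everywhere, it suffices to obtain (1) almost everywhere. At profiles where exactly one report $\theta_n$ lies in its exceptional null set, reset the price to $(\tau_n+\gamma_n)/E_n\bar x_n$. This repairs (1) at that report and changes no expectation at a nonexceptional report.

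### B. Efficiency analysis

Equation (1) asks one price to produce $N$ prescribed payment functions. The next lemma removes the obstruction. Its weights may depend on all the variables.

**Lemma 1.** Let $u_1,\dots,u_N$ be independent integrable random variables with mean zero. Let $x_1,\dots,x_N$ be any random variables with values in $[\underline x,\hat x]$, where $\underline x>0$. Then

$$E\Big(\sum_nu_nx_n\Big)^+\ge c\sum_nE|u_n|,$$

where $c>0$ depends only on $N$, $\underline x$ and $\hat x$.

The proofs of all lemmas are in the Appendix.

**Theorem 1.** Let Assumption 1 hold. Suppose there are $\underline x>0$ and a set $\Omega_0$ of states of positive probability such that $\bar x_n(\theta,\omega)\ge\underline x$ for all $n$, all $\theta$ and all $\omega\in\Omega_0$. Then, for every $\underline\lambda\ge0$, there is a bounded price $\lambda(\theta,\omega)\ge\underline\lambda$ for which $(\bar x,\lambda)$ is truthful and IR.

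*Proof.* We claim that, for any bounded functions $e_n(\theta_n)$, there is a bounded $\mu\ge0$ such that each $E_n[\mu\bar x_n]-e_n$ is almost everywhere constant.

For integrable mean-zero functions $u_n(\theta_n)$, put $Z_u=\sum_nu_n\bar x_n$. Applying Lemma 1 in each state of $\Omega_0$ gives $EZ_u^+\ge cP(\Omega_0)\sum_nE|u_n|$. Hence $Z_u\mapsto\sum_nE[u_ne_n]$ is a well-defined linear functional on a subspace of $L^1$, dominated by the sublinear map $Z\mapsto M\,EZ^+$. By the Hahn–Banach theorem it has a dominated extension to $L^1$. This extension has the form $Z\mapsto E[\mu Z]$, and testing it on indicators and their negatives gives $0\le\mu\le M$. Thus $E_n[\mu\bar x_n]-e_n$ is orthogonal to every mean-zero $u_n$, which proves the claim.

Let $\mu_1$ and $\mu_2$ correspond to $e_n=\tau_n-\underline\lambda E_n\bar x_n$ and $e_n=-E_n\bar x_n$, respectively. Then $E_n[(1+\mu_2)\bar x_n]$ is almost everywhere a constant, which is at least $P(\Omega_0)\underline x$. Therefore

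$$\lambda=\underline\lambda+\mu_1+t(1+\mu_2)$$

satisfies (1) almost everywhere, and each $\gamma_n\to\infty$ as $t\to\infty$. Choose $t\ge0$ so that $\tau_n+\gamma_n\ge\max\{\sup C_n,\underline\lambda\hat x_n\}$ everywhere. This gives IR. The repair of Remark 1 keeps the price bounded and at least $\underline\lambda$. ∎

**Remark 2.** The hypothesis holds, for example, if with positive probability $x_{\rm tot}$ exceeds the combined capacity of every $N-1$ consumers. If $C_n(x,\cdot)\le\underline\lambda x$, no consumer loses money in any realization.

**Remark 3.** Some positivity is needed. Take two buses that must each supply one unit, each with two consumers of capacity one and cost $\theta x$. Let the types be uniform on $[0,1]$ at one bus and on $[1,2]$ at the other. Under $\bar x$ the highest type is almost never used and earns zero. The envelope theorem [18] then forces expected payments of $2/3$ and $5/3$ at the two buses. Under a uniform price, both equal $E\lambda$.

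## IV. Price Design

Theorem 1 gives no useful control of the size of the price. We now ask how much the price must fluctuate. Let $L_N(v)$ be the infimum of DWL over truthful IR mechanisms with $\operatorname{Var}\lambda\le v$. Let $V_N$ be the infimum of $\operatorname{Var}\lambda$ over truthful IR mechanisms with allocation $\bar x$. Prices in this section may be negative.

### A. Large markets

There are $B$ buses with $K\ge2$ consumers each. Thus $N=BK$, with $B$ fixed and $K$ growing. When $n$ and $b$ appear together, $b$ is the bus of consumer $n$.

**Assumption 2.** The following data do not depend on $K$.

(a) Types at bus $b$ have a common density, bounded above and away from zero, on a compact convex set $T_b\subset\mathbb R^d$ with nonempty interior. The common cost $C_b$ is $C^3$ on $[0,\hat x_b]\times T_b$, with $\partial_x^2C_b>0$. Its supply function is $S_b(p,\theta)=\arg\max_{x\in[0,\hat x_b]}\{px-C_b(x,\theta)\}$.

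(b) An allocation within the capacities is secure if and only if its vector of bus averages lies in a closed convex set $Y(\omega)$, which is measurable in $\omega$.

(c) There are measurable nodal prices $p_b(\omega)$. That is, $y_b=E_\theta S_b(p_b,\theta)$ satisfies $y\in Y(\omega)$ and $p^\top(y'-y)\ge0$ for all $y'\in Y(\omega)$.

(d) There is $\delta>0$ such that, in every state and at every bus, $S_b(p_b,\theta)\in[\delta,\hat x_b-\delta]$ with probability at least $\delta$. The function $X_b(\theta)=E_\omega S_b(p_b,\theta)$ is not constant.

We abbreviate $S_b(p_b(\omega),\theta)$ to $S_b$. Under nodal pricing, consumer $n$ would supply $x_n^*=S_b(p_b,\theta_n)$ and expect $U_b^*=E_n[p_bx_n^*-C_b(x_n^*,\theta_n)]\ge0$. Paying a price $\ell(\omega)$ instead changes its revenue by

$$g_b^\ell(\theta)=E_\omega[(\ell-p_b)S_b].$$

We call congestion *persistent* if this change cannot be made nearly constant in the type at all buses at once:

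$$\Delta:=\inf_{\ell\in L^2}\sum_bD(g_b^\ell)>0. \tag{2}$$

Some results also use the following condition.

**Assumption 3.** $S_b\in[\delta,\hat x_b-\delta]$ for all buses, types and states.

**Remark 4.** Condition (2) holds if the nodal prices are deterministic and not all equal, since then $g_b^\ell=(E\ell-p_b)X_b$. It also holds for the costs $\frac12ax^2+\theta x$ of [1], under Assumption 3, whenever the means $\bar p_b=Ep_b$ are not all equal. In that case $g_b^\ell$ is a multiple of $1/a$ minus $(E\ell-\bar p_b)\theta/a$. Hence $D(g_b^\ell)\ge c|E\ell-\bar p_b|$, whether $a$ is public or private.

Let $x^\circ$ divide the amount $Ky_b$ at least cost among the consumers of each bus $b$.

**Lemma 2.** Under Assumptions 1 and 2, $\mathrm{DWL}(x^\circ)\le M$. Every secure allocation rule satisfies $\sum_n\|x_n-x_n^*\|^2\le M(1+\mathrm{DWL}(x))$.

Under any truthful payment scheme, $U_n$ is a supremum of uniformly Lipschitz smooth functions of the true type. It is therefore Lipschitz, with $\nabla U_n=-E_n\nabla_\theta C_b(x_n,\theta_n)$ almost everywhere [18]. The same argument applies to $U_b^*$, so

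$$|\nabla(U_n-U_b^*)|\le M\,E_n|x_n-x_n^*|. \tag{3}$$

**Lemma 3.** Let Assumptions 1 and 2 hold and let $(x,\lambda)$ be truthful. Put $\ell=E[\lambda\mid\omega]$, $\lambda_n=E[\lambda\mid\omega,\theta_n]-\ell$ and $\epsilon^2=(1+\mathrm{DWL}(x))/N$. Then

$$\sum_n\|\lambda_n\|^2\le\operatorname{Var}\lambda,\qquad \frac1N\sum_nD(U_n-U_b^*)\le M\epsilon,\qquad \sum_bD(g_b^\ell)\le M(1+\|\lambda\|)\epsilon.$$

### B. Two constructions

The first construction removes side payments by correlating quantities with the price.

**Lemma 4.** Let Assumptions 1 and 2 hold. Suppose $(x,\lambda)$ becomes truthful and IR when a report $\theta'$ at bus $b$ earns an extra payment $s_b(\theta')$, where $|s_b|\le\eta$ and $\eta>0$. Then, for each $\rho\in(0,1)$, there is a truthful IR mechanism $(x',\lambda')$, without extra payments, such that

$$\mathrm{DWL}(x')\le\mathrm{DWL}(x)+M\rho N,$$

$$\operatorname{Var}\lambda'\le\operatorname{Var}\lambda+M\big(\eta^2/\rho+\rho+\rho(E\lambda)^2\big).$$

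The second construction keeps $\bar x$ and lets each report move the price. Let $\mathcal H$ be the space of tuples $\phi=(\phi_b(\omega,\theta))_b$ in $L^2$ with $E_\theta\phi_b=0$, normed by $\|\phi\|^2=\sum_b\|\phi_b\|^2$. Define

$$\mu_\phi=\sum_n\phi_b(\omega,\theta_n),\qquad (A\phi)_b=\Pi E_\omega[\phi_bS_b].$$

Then $E[\mu_\phi\mid\omega]=0$ and $\|\mu_\phi\|^2=K\|\phi\|^2$. We consider two cases.

- *Case 1:* $C_b(x,\theta)=\frac12a_bx^2+\theta x$, with $a_b$ public. Put $\mathcal H'=\mathcal H$.
- *Case 2:* For each $b$, no one-dimensional subspace of $L^2(T_b)$ contains the centered function $1/S_b-E_\theta[1/S_b]$ for almost all $\omega$. Put $\mathcal H'=\{\phi\in\mathcal H:E_\theta[\phi_bS_b]=0\text{ for all }b\}$.

For instance, interior linear-quadratic costs with both coefficients private belong to Case 2 if no nodal price is almost surely constant.

**Lemma 5.** Let Assumptions 1–3 hold, in Case 1 or Case 2.

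(a) $A$ maps $\mathcal H'$ onto the tuples of mean-zero $L^2$ functions of the type.

(b) Let $\ell(\omega)$ be bounded, and let $\phi\in\mathcal H'$ solve $A\phi=-(\Pi g_b^\ell)_b$. There are $\phi^N\to\phi$ such that, for large $N$, the mechanism $(\bar x,\ell+\mu_{\phi^N})$ is truthful after a change on a null set. In Case 1, $\|\phi^N-\phi\|=O(N^{-1/2})$.

(c) This mechanism is IR for large $N$ if, for all $b$, $Eg_b^\ell>M\|\phi\|$ in Case 1, or $Eg_b^\ell>0$ in Case 2. Here $M$ does not depend on $\ell$ or $\phi$.

### C. Efficiency versus volatility

**Theorem 2.** Let Assumptions 1 and 2 hold.

(i) $L_N(v)\le M\big(1+N/(1+v)\big)$ for all $v\ge0$.

(ii) If congestion is persistent, every truthful mechanism with $\operatorname{Var}\lambda\le v$ has $\mathrm{DWL}\ge cN/(1+v)-1$. In particular, $V_N\ge cN-1$.

(iii) Under Assumption 3, in Case 2, $V_N\le MN$ for all large $N$.

*Proof.* (i) By Assumption 2(d), $y_b\in[\delta^2,\hat x_b-\delta^2]$. Allocating $x_n=y_b$ at a sufficiently high constant price is truthful and IR, with loss at most $MN$. This covers $v\le v_0$ for any fixed $v_0$.

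The rule $x^\circ$ minimizes total cost over a set that does not depend on the reports, so Groves payments make it truthful. By (3), their constants can be chosen so that IR holds and the expected payments are bounded uniformly in $N$. Apply Lemma 4 to $(x^\circ,0)$ with these payments and $\rho=v_0/v$. If $v_0$ is large enough, the variance is at most $v$. The loss is at most $M+MN/v$.

(ii) Put $m=E\lambda$. Since $|g_b^\ell-mX_b|\le M(1+\sqrt v)$, Lemma 3 gives

$$|m|D(X_b)\le M(1+\sqrt v)+M(1+|m|+\sqrt v)\epsilon.$$

If $\epsilon$ is below a suitable constant, it follows that $|m|\le M(1+\sqrt v)$. Lemma 3 then yields $\Delta\le M(1+\sqrt v)\epsilon$, so $\epsilon^2\ge c/(1+v)$. If $\epsilon$ is above that constant, the same bound is immediate.

(iii) Take the constant $\ell=1+\sup_{b,\omega}p_b$, for which $Eg_b^\ell\ge\delta$. Lemma 5 gives a truthful IR price of variance $K\|\phi^N\|^2\le MN$. ∎

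**Remark 5.** Under persistent congestion, a price of bounded variance leaves a loss per consumer that does not vanish as the market grows. This does not contradict the efficiency bound of [1]. The congestion multipliers that sustain the variational equilibrium are never charged, and here consumers may exploit this by misreporting.

### D. The exact frontier for linear-quadratic costs

In Case 1, Assumption 3 gives $X_b=(\bar p_b-\theta)/a_b$ and $S_b=X_b+(p_b-\bar p_b)/a_b$. Hence

$$g_b^\ell=(E\ell-\bar p_b)X_b+\operatorname{Cov}(\ell-p_b,p_b)/a_b. \tag{4}$$

Define

$$F(\nu)=\min_{m\in\mathbb R,\ \phi\in\mathcal H,\ \|\phi\|^2\le\nu}\ \sum_b\frac{a_b}2\big\|(m-\bar p_b)\Pi X_b+(A\phi)_b\big\|^2. \tag{5}$$

The minimum exists by coercivity in $m$ and weak compactness in $\phi$. Also define

$$Q_b=X_b^2+\frac{\operatorname{Var}p_b}{a_b^2},\qquad R_b=\min_{t\in\mathbb R}E\frac{(X_b-t)^2}{Q_b},\qquad \nu^*=\min_m\sum_b\frac{R_b}{1-R_b}(m-\bar p_b)^2.$$

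We have $R_b>0$ because $X_b$ is not constant. We have $R_b<1$ because the minimized expression is at most one, and strictly decreasing, at $t=0$.

**Theorem 3.** Let Assumptions 1–3 hold in Case 1. Suppose that no nonzero nonnegative combination of the nodal prices is almost surely constant.

(i) If $v_N\to\infty$ and $v_N/K\to\nu\in[0,\infty)$, then

$$\frac{v_N\,L_N(v_N)}{K}\to F(\nu).$$

In particular, for $1\ll v_N\ll N$ the limit is

$$F(0)=\min_m\sum_b\frac{\operatorname{Var}_b(\theta)}{2a_b}(m-\bar p_b)^2,$$

where $\operatorname{Var}_b(\theta)$ is the variance of the type at bus $b$.

(ii) $V_N/K\to\nu^*$. If all $\bar p_b$ are equal, then $V_N=O(1)$ as $N\to\infty$.

Without the condition on the nodal prices, both statements hold with IR omitted from the definitions of $L_N$ and $V_N$.

*Proof.* Let $\psi$ be the point of least norm in the convex hull of the variables $p_b-\bar p_b$. It is bounded, has mean zero, and is nonzero by hypothesis. Hence $E[\psi p_b]\ge\|\psi\|^2>0$ for all $b$. For

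$$\ell=m+t\psi, \tag{6}$$

equation (4) shows that $\Pi g_b^\ell=(m-\bar p_b)\Pi X_b$, while $Eg_b^\ell\to\infty$ as $t\to\infty$. The hypothesis is used only here, to secure IR. If IR is omitted, take $t=0$.

Part (i) is proved in the Appendix. For (ii), let $u$ be a mean-zero function on $T_b$. The adjoint of the $b$th block of $A$ satisfies

$$\|A_b^*u\|^2=E_\omega\operatorname{Var}_\theta(uS_b)=E[u^2Q_b]-\langle u,X_b\rangle^2. \tag{7}$$

Since $\langle u,X_b\rangle=\langle u,X_b-t\rangle$ for every $t$, the Cauchy–Schwarz inequality gives

$$\langle u,X_b\rangle^2\le R_b\,E[u^2Q_b]. \tag{8}$$

Equality holds for $u=(X_b-t)/Q_b$ at the minimizing $t$, and this $u$ has mean zero. By least-norm duality, the least squared norm of a solution of $A_b\phi_b=\Pi X_b$ is

$$\sup_u\frac{\langle u,X_b\rangle^2}{\|A_b^*u\|^2}=\frac{R_b}{1-R_b}.$$

Thus $F(\nu)=0$ if and only if $\nu\ge\nu^*$. Part (i) now implies $\liminf V_N/K\ge\nu^*$.

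Conversely, take $m$ and $\phi$ with $\|\phi\|^2=\nu^*$ that make (5) vanish, and use (6) with a large fixed $t$. Lemma 5 gives a truthful IR price with variance $\operatorname{Var}\ell+K\|\phi^N\|^2=K(\nu^*+o(1))$. If all $\bar p_b$ agree, then $\phi=0$ and $K\|\phi^N\|^2=O(1)$. ∎

## V. Case Study

We evaluate the formulas for two buses with a fixed state, omitting IR. In the cost range used in [1], take $a_b=0.004$ and $\theta$ uniform on $[0.35,0.45]$, in dollars and kWh. Let $x_{\rm tot}=40K$, and let a line limit restrict bus 1 to $15K$. The nodal prices are $p_1=0.46$ and $p_2=0.50$.

Let $H_b=1/E[1/X_b]$. Replacing $\phi^N$ by its limit, the efficient price of Theorem 3(ii) becomes

$$\lambda=m+\sum_n(m-p_b)\Big(\frac{H_b}{x_n^*}-1\Big).$$

It satisfies $E_n[\lambda x_n^*]=p_bx_n^*+(m-p_b)H_b$. Each consumer's expected marginal revenue is therefore its nodal price, although everybody is paid $\lambda$. Offering more at bus 1 lowers the common price, and offering more at bus 2 raises it.

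Here $R_b/(1-R_b)=H_b^2E[X_b^{-2}]-1$, which is about $0.581$ at bus 1 and $0.105$ at bus 2. Thus $\nu^*\approx1.42\times10^{-4}$. To leading order, exact efficiency requires a price standard deviation of $0.012\sqrt K$ dollars per kWh.

## VI. Conclusion

Under a positivity condition, one price can support the exact social optimum among Bayesian consumers, even with nonconvex costs and networks. In large convex markets with persistent congestion, the obstacle is volatility: the least loss falls inversely with the price variance, and exact efficiency needs a variance at least proportional to the number of consumers. Risk aversion, correlated costs and uniqueness of the truthful equilibrium remain open.

## Appendix

### Proof of Lemma 1

Rescale so that $x_n\in[1,r]$, and put $Z=\sum_nu_nx_n$. Let $m_n=Eu_n^+=Eu_n^-$. By homogeneity we may assume $\max_nm_n=1$, and it suffices to bound $EZ^+$ below. Set $\beta=1/(16Nr)$ and $H=4Nr$. Call $n$ *large* if $m_n\ge\beta$.

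Suppose some large $n$ has $E[u_n1_{u_n>H}]\ge m_n/2$. By Markov's inequality, each event $u_j^-\le2$ has probability at least $1/2$. If these events hold for all $j\ne n$ and $u_n>H$, then $Z\ge u_n-2Nr\ge u_n/2$. By independence, $EZ^+\ge2^{1-N}\beta/4$.

Otherwise, every large $n$ satisfies

$$m_n/2\le E[u_n^+1_{u_n\le H}]\le m_n/4+H\,P(u_n\ge m_n/4).$$

Consider the event that $u_n\ge m_n/4$ for all large $n$ and $u_j^-\le2\beta$ for all other $j$. Its probability is at least $(\beta/(4H))^N$. On it, $Z\ge1/4-2Nr\beta=1/8$. ∎

### Proof of Lemma 2

We have $x_n^\circ=S_b(q_b,\theta_n)$ for some $q_b$ in the compact range of $\partial_xC_b$, which also contains $p_b$. By Assumption 2(d), $|E_\theta S_b(p_b\pm t,\theta)-y_b|\ge ct$ for $t$ up to the length of this range.

If $|q_b-p_b|\ge t$, monotonicity forces the bus average of $S_b(p_b\pm t,\theta_j)$ to deviate from its mean by at least $ct$, for one of the two signs. Fixing $\theta_n$ moves this average by at most $\hat x_b/K$. Hoeffding's inequality gives

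$$P(|q_b-p_b|\ge t\mid\omega,\theta_n)\le Me^{-cKt^2},$$

and so $\|q_b-p_b\|^2\le M/N$.

Optimality of $x_n^\circ$ at price $q_b$ gives $C_b(x_n^\circ,\theta_n)-C_b(x_n^*,\theta_n)\le q_b(x_n^\circ-x_n^*)$. The bus sum of $x_n^\circ-x_n^*$ equals $Ky_b-\sum_{n\in b}x_n^*$. It has mean zero given $\omega$, and its norm is $O(\sqrt N)$. We may thus replace $q_b$ by $q_b-p_b$ in expectation, which gives $W(x^\circ)\le W(x^*)+M$.

For secure $x$, strong convexity gives

$$C_b(x_n,\theta_n)-C_b(x_n^*,\theta_n)\ge p_b(x_n-x_n^*)+c(x_n-x_n^*)^2.$$

The linear terms have a nonnegative expected sum by Assumption 2(c). Thus

$$c\sum_n\|x_n-x_n^*\|^2\le W(x)-W(x^*).$$

In particular, $W(x^*)\le W(\bar x)\le W(x^\circ)\le W(x^*)+M$. Both claims follow. ∎

### Proof of Lemma 3

The $\lambda_n$ are projections of $\lambda-E\lambda$ onto mutually orthogonal subspaces, which gives the first bound. The second follows from (3), the Poincaré inequality and Lemma 2. For the third, write

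$$U_n-U_b^*=g_b^\ell+E_n[\lambda_nx_n^*]+E_n[\lambda(x_n-x_n^*)]-E_n[C_b(x_n,\theta_n)-C_b(x_n^*,\theta_n)]. \tag{9}$$

Averaged over $n$, the $L^1$ norms of the last three terms are at most $M\|\lambda\|/\sqrt N$, $M\|\lambda\|\epsilon$ and $M\epsilon$. Since $N^{-1/2}\le\epsilon$, the third bound follows from the second. ∎

### Proof of Lemma 4

With probability $1-\rho$, run $(x,\lambda)$. Otherwise run the following lottery.

At each bus, choose uniformly at random $\lfloor K/2\rfloor$ disjoint ordered pairs, each consisting of a leader and a follower. A consumer has each role with probability $\chi=\lfloor K/2\rfloor/K\ge1/3$. Draw one independent fair sign $\xi$. For a leader with report $\theta'$, draw a sign $\sigma$ with mean $s_b(\theta')/\eta$. Allocate $y_b+\delta^2\xi\sigma$ to the leader, $y_b-\delta^2\xi\sigma$ to its follower, and $y_b$ to an unpaired consumer. This allocation is secure. Set the price to $P_0+P_1\xi$, where

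$$P_0=\frac{\max_b\sup C_b+\eta/\rho}{\delta^2},\qquad P_1=\frac{(1-\rho)\eta}{\rho\chi\delta^2}.$$

Since $\xi\sigma$ is a fair sign, the law of each consumer's lottery allocation does not depend on the reports. Let $G_b(\theta)$ be its expected cost for type $\theta$. The new payoff is

$$(1-\rho)\big[\pi_n(\theta,\theta')+s_b(\theta')\big]+\big[\rho P_0Ey_b-\rho G_b(\theta)-(1-\rho)Es_b\big].$$

The second bracket is nonnegative and does not depend on $\theta'$. Hence the mechanism is truthful and IR. The lottery adds at most $M\rho N$ to the loss, and

$$\operatorname{Var}\lambda'\le E(\lambda'-E\lambda)^2\le\operatorname{Var}\lambda+\rho\big((P_0-E\lambda)^2+P_1^2\big).\qquad∎$$

### Proof of Lemma 5

*Step 1: Surjectivity.* It suffices to bound the adjoint of $A|_{\mathcal H'}$ below. In Case 1, (7) and (8) give $\|A_b^*u\|^2\ge(1-R_b)\delta^2\|u\|^2$.

In Case 2, the adjoint projects $uS_b$ onto $\{1,S_b\}^\perp$ in each state. Let $w_\omega$ be the normalized centered version of $1/S_b$, or zero if $S_b$ is constant. Since $S_b\ge\delta$, for mean-zero $u$ we have

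$$\|A_b^*u\|^2\ge\delta^2E_\omega\operatorname{dist}^2\big(u,\operatorname{span}\{1,1/S_b\}\big)=\delta^2\big(\|u\|^2-E_\omega\langle u,w_\omega\rangle^2\big).$$

The positive operator $E_\omega[w_\omega\otimes w_\omega]$ has trace at most one and rank at least two. Its norm is therefore less than one, which proves (a).

*Step 2: Expansion of the optimum.* Put $h_n=1/\partial_x^2C_b(x_n^*,\theta_n)$ and $\bar h_b=E[h_n\mid\omega]$. Let $z_b$ and $\hat h_b$ be the bus averages of $x_n^*$ and $h_n$, and let $\zeta=|z-y|+|\hat h-\bar h|$. Conditionally on $(\omega,\theta_n)$, Hoeffding's inequality gives $E\zeta^4\le M/N^2$. It also shows that $\zeta$ exceeds any fixed positive constant with exponentially small probability. Define

$$\tilde y(z)=\arg\min_{y'\in Y(\omega)}\sum_b\Big(p_by_b'+\frac{(y_b'-z_b)^2}{2\bar h_b}\Big),\qquad f_b(z)=\frac{\tilde y_b(z)-z_b}{\bar h_b}.$$

The map $\tilde y$ is a translation followed by a weighted projection, so $f$ is Lipschitz uniformly in $\omega$. Assumption 2(c) gives $f(y)=0$.

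For small $\zeta$, the allocation $\tilde x_n=x_n^*+h_nf_b\bar h_b/\hat h_b$ has bus averages $\tilde y$ and is secure. Its marginal costs are $p_b+f_b+O(\zeta^2)$. The optimality condition for $\tilde y$ is $(p+f)^\top(y'-\tilde y)\ge0$ on $Y(\omega)$. Combining it with the optimality condition for $\bar x$ and strong convexity gives

$$c|\bar x-\tilde x|^2\le M\sqrt N\zeta^2|\bar x-\tilde x|.$$

Therefore

$$\bar x_n=x_n^*+h_nf_b(z)+r_n,\qquad\sum_nr_n^2\le MN\zeta^4. \tag{10}$$

When $\zeta$ is not small, (10) holds by boundedness. In Case 1 the expansion is exact, so $r_n=0$ for small $\zeta$.

From (10), $E_n(\bar x_n-x_n^*)^2\le M/N$. By exchangeability within a bus, also $\|r_n\|\le M/N$. By (3), we may normalize the Groves payment so that it is IR and

$$\tau_n=E_n[p_bx_n^*]+O(N^{-1/2})\quad\text{uniformly in }\theta_n. \tag{11}$$

*Step 3: The error operator.* Put $(G^N\phi)_b=E_n[\mu_\phi(\bar x_n-x_n^*)]$. This is the same function for all consumers at bus $b$, and

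$$E_n[\mu_\phi\bar x_n]=E_\omega[\phi_bS_b]+(G^N\phi)_b.$$

The Cauchy–Schwarz inequality gives $\|G^N\|\le M$. Write $\mu_\phi=\phi_b(\omega,\theta_n)+Z$, where $Z$ does not depend on $\theta_n$ and $\|Z\|\le\sqrt K\|\phi\|$. The first summand contributes at most $MN^{-1/2}(E_\omega\phi_b^2)^{1/2}$ to $G^N\phi$, pointwise in $\theta_n$.

In Case 1, $h_n=1/a_b$, and changing $\theta_n$ moves $f_b$ by $O(1/N)$. Moreover, $r_n$ is bounded and vanishes outside an exponentially unlikely event. The contribution of $Z$ thus has oscillation at most $M\|Z\|/N$. Hence $\|\Pi G^N\|\le MN^{-1/2}$. For bounded $\phi$, the same estimates show that $\Pi G^N\phi\to0$ uniformly in the type.

In Case 2, we have $\|E_n[Zr_n]\|\le\|Z\|\|r_n\|\le MN^{-1/2}\|\phi\|$. To bound the remaining term, fix $(\omega,\theta_n)$ and mollify $f_b$ at scale $s$. This changes $f_b$ by at most $Ms$ and gives second derivatives of size at most $M/s$. For each $j\ne n$, expand the mollified function to first order in the contribution $x_j^*/K$ to $z$. The $j$th summand of $Z$ is orthogonal to $1$ and $x_j^*$, so only the remainder, of size $M/(sN^2)$, contributes. Hence

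$$\big|E[Zf_b\mid\omega,\theta_n]\big|\le M\Big(s\sqrt N+\frac1{sN}\Big)\Big(\sum_{b'}E_\theta\phi_{b'}^2\Big)^{1/2}.$$

Taking $s=N^{-3/4}$ gives $\|G^N\|\le MN^{-1/4}$ on $\mathcal H'$.

*Step 4: Solving for the price.* For $\lambda=\ell+\mu_{\phi^N}$, equation (1) holds almost everywhere exactly when

$$\big((A+\Pi G^N)\phi^N\big)_b=\Pi\big(\tau_n-E_n[\ell\bar x_n]\big).$$

By (11), the right side is $-\Pi g_b^\ell+O(N^{-1/2})$. Let $A^\dagger$ be a bounded right inverse of $A|_{\mathcal H'}$. For large $N$, the operator $A^\dagger(I+\Pi G^NA^\dagger)^{-1}$ is a uniformly bounded right inverse of $A+\Pi G^N$. Applying it to the residual of $\phi$ gives $\phi^N$ at the stated rates. Since $E_n\bar x_n\ge\delta-o(1)$, Remark 1 completes (b).

Finally, taking expectations in (1) gives

$$\gamma_n=Eg_b^\ell+E[\phi_b^NS_b]+E(G^N\phi^N)_b+o(1). \tag{12}$$

The two middle terms have size at most $M\|\phi\|+o(1)$ in Case 1, and $o(1)$ in Case 2. Since $\tau_n$ is IR, (c) follows. ∎

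### Proof of Theorem 3(i)

Write $v=v_N$ and note that $v\le MN$.

*Lower bound.* Consider truthful mechanisms with $\operatorname{Var}\lambda\le v$, along a subsequence on which $v\,\mathrm{DWL}/K$ has a finite limit. In Lemma 3 we then have $\epsilon^2\le M/v$. That lemma and (4) show that $E\lambda$ is bounded.

Let $\phi_b^N(\omega,\theta)$ be the average, over $n$ at bus $b$, of the functions $\lambda_n(\omega,\theta)$. Then $\phi^N\in\mathcal H$ and $\|\phi^N\|^2\le v/K$. Along a further subsequence, $E\lambda\to m$ and $\phi^N\to\phi$ weakly, with $\|\phi\|^2\le\nu$. Put

$$e_b=(m-\bar p_b)\Pi X_b+(A\phi)_b, \tag{13}$$

and let $d_n=x_n-\bar x_n$.

Take a bounded mean-zero function $u$ on $T_b$. Multiply (9) by $u(\theta_n)$, take expectations, and average over bus $b$. The left side and the cost term tend to zero by Lemmas 2 and 3. The first two terms on the right tend to $\langle u,e_b\rangle$.

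In the remaining term, substitute $x_n-x_n^*=d_n+f_b/a_b+r_n$. Both $f_b$ and the bus average of $u$ have $L^4$ norm $O(N^{-1/2})$, so $f_b$ contributes $O(\|\lambda\|/N)=o(1)$. The contribution of $r_n$ is exponentially small. Therefore

$$E\Big[\lambda\cdot\frac1K\sum_{n\in b}u(\theta_n)d_n\Big]\to-\langle u,e_b\rangle.$$

For fixed $\beta>0$, the bus average of $u^2$ exceeds $\|u\|^2+\beta$ with exponentially small probability, and that event contributes $o(1)$. On its complement, use the Cauchy–Schwarz inequality and $\|\lambda\|^2\le v+O(1)$ to get

$$\langle u,e_b\rangle^2\le(\|u\|^2+\beta)\liminf\frac vK\sum_{n\in b}\|d_n\|^2.$$

Letting $\beta\to0$ and $u\to e_b$ in $L^2$ shows that the lower limit is at least $\|e_b\|^2$. Optimality of $\bar x$ on a convex set gives $\mathrm{DWL}\ge\sum_n\frac{a_b}2\|d_n\|^2$. Thus

$$\lim\frac{v\,\mathrm{DWL}}K\ge\sum_b\frac{a_b}2\|e_b\|^2\ge F(\nu).$$

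*Upper bound.* Fix $m$, $\beta\in(0,1)$ and a bounded $\phi\in\mathcal H$ with $\|\phi\|^2<(1-\beta)\nu$. If $\nu=0$, take $\phi=0$. Define $e_b$ by (13) and $\ell$ by (6), and put $w=(1-\beta)v$. With an independent fair sign $\xi$, set

$$\mu=\mu_\phi+\xi\sqrt{w-K\|\phi\|^2},\qquad\lambda=\ell+\mu,\qquad d_n=-\frac\mu w\big(e_b(\theta_n)-\hat e_b\big),$$

where $\hat e_b$ is the bus average of $e_b(\theta_j)$. Uniformly in $\theta_n$,

$$E_n\mu=O(1),\quad E_n\mu^2=w+O(1),\quad E_n\mu^4=O(w^2),\quad E_n\hat e_b^2=O(1/N).$$

It follows that

$$E_nd_n=O(1/w),\qquad E_n[\lambda d_n]=-e_b+o(1),\qquad\|d_n\|^2\le\frac{\|e_b\|^2+o(1)}w. \tag{14}$$

For the last bound, use exchangeability and $\sum_{n\in b}(e_b(\theta_n)-\hat e_b)^2\le\sum_{n\in b}e_b(\theta_n)^2$.

Let $\mathcal E$ be the event that $\zeta\le c$ and $|\mu|\le cw$. Choose $c$ so small that, on $\mathcal E$, we have $r_n=0$ and $\bar x_n+d_n\in[\delta/2,\hat x_b-\delta/2]$. By Hoeffding's inequality, the complement of $\mathcal E$ has exponentially small probability in $N$, also given $\theta_n$.

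Put $\tilde x_n=\bar x_n+d_n$ on $\mathcal E$, and $\tilde x_n=y_b$ otherwise. Then $k_b:=E_n[\tilde x_n-\bar x_n]=O(1/w)$. With $\hat k_b$ the bus average of $k_b(\theta_j)$, define

$$x_n=\tilde x_n-\frac K{K-1}\big(k_b(\theta_n)-\hat k_b\big).$$

For large $N$ this allocation is secure at every report profile. Also, $E_n[x_n-\bar x_n]=Ek_b$ does not depend on the report.

On $\mathcal E$, the vector $x-\bar x$ has zero bus sums, and the marginal costs at $\bar x$ agree within each bus. The loss there equals $\sum_n\frac{a_b}2(x_n-\bar x_n)^2$. The loss off $\mathcal E$ is exponentially small in expectation. By (14),

$$\mathrm{DWL}(x)\le\frac Kw\Big(\sum_b\frac{a_b}2\|e_b\|^2+o(1)\Big). \tag{15}$$

By (11) and Step 3 above, $E_n[\lambda\bar x_n]=\tau_n+e_b+\gamma_b+o(1)$ uniformly, for constants $\gamma_b$ of the form (12) with $\phi$ in place of $\phi^N$. Fix $t$ in (6) so that $\gamma_b\ge1$ for large $N$. By (14), the extra payment

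$$s_b=\tau_n+\gamma_b-E_n\Big[\lambda x_n-\frac{a_b}2(x_n^2-\bar x_n^2)\Big]$$

tends to zero uniformly. With this payment, the payoff of type $\theta$ under any report equals its Groves payoff plus $\gamma_b-\theta Ek_b$. The scheme is therefore truthful, and it is IR for large $N$.

Choose $\eta\to0$ with $\eta>0$ and $|s_b|\le\eta$, and apply Lemma 4 with $\rho=\eta/v$. The variance becomes at most $w+O(1)+O(\eta v)\le v$, and the loss grows by $O(\eta N/v)=o(K/v)$. Together with (15), this gives

$$\limsup\frac{v\,L_N(v)}K\le\frac1{1-\beta}\sum_b\frac{a_b}2\|e_b\|^2.$$

Bounded tuples are dense in $\mathcal H$, and the objective in (5) is continuous. Approximating its minimizer and letting $\beta\to0$ completes the proof. ∎
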